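# Time Invariant Convolutional Codes Attain Forney's Exponent on Symmetric Channels for All but Finitely Many Branch Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** There is an absolute constant $n_0$ such that, for every fixed $n\ge n_0$ and $1\le b<n$, non-catastrophic time invariant binary convolutional codes with $b$ inputs and $n$ outputs attain the error exponent known for time varying codes as the memory grows. One sequence of codes does so on every binary-input symmetric channel of capacity above $b/n$, uniformly in the frame length. Between the cutoff rate and capacity this exponent is optimal. The case $n<n_0$ remains open.

## I. Introduction

The error probability of a trellis code can decrease with its memory much faster than that of a block code decreases with its length. The exponent is due to Yudkin [1] and Viterbi [2], and Forney [3] developed it for general trellis codes. It is optimal above the cutoff rate. Below that rate Viterbi and Odenwalder [4] improved it by expurgation. These proofs, like the analysis of typical codes by Merhav [5], draw a new encoder at every time instant. They leave open whether one fixed encoder can do as well.

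Shulman and Feder [6] obtained an exponent for time invariant convolutional codes with $b$ parallel inputs. It exceeds the block coding exponent for $b>1$, and it tends to the time varying exponent as $b\to\infty$. For the free distance, Zigangirov [7] reached the time varying bound with sufficiently long branches, and Zigangirov and Chepyzhov [8] reached it for $b=2$, $n\ge4$. Farkas [9] derived time invariant trellis codes of memory 1 from the asynchronous multiple access packing lemma of [10], and conjectured that the exponent of [3] needs no time variation.

Here that conjecture is proved for binary-input symmetric channels, with linear codes whose branch size stays fixed while the memory grows. The only condition on the branch size is $n\ge n_0$, where $n_0$ depends neither on the rate nor on the channel. Thus rates arbitrarily close to capacity are covered with no loss of exponent, and so are the encoders with $b=1$ and $b=n-1$. The constant given by the proof is very large, and we do not compute it.

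The idea can be explained as follows. A time invariant linear encoder of memory $m$ contains only $O(m)$ bits. Near capacity the dominant error events are an arbitrarily large multiple of $m$ long, so random selection cannot make their symbols independent. Except at low rates, we use random selection only for short events and for the two ends of long events. At each end it shows that the incorrect paths spread evenly over the states. The middle of the event is described by a transfer matrix whose norm is subexponential in the length. Therefore the paths from the two ends meet no more often, in the exponent, than in a time varying code. Low rates need a different argument, based on the dual code.

Section II recalls the known exponent. Section III states the result and reduces it to a packing lemma, which is proved in Sections IV and V. Two extensions are given in Section VI.

## II. Known Results

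### A. Notations, Definitions

Logarithms are to the base 2, $h$ is the binary entropy, $\mathbb F=GF(2)$, and $\mathbb F[D]_{<k}$ is the space of polynomials of degree less than $k$. The integers $1\le b<n$ are fixed, and
$$R=b/n,\qquad \bar R=1-R,\qquad r=n-b .$$
A *word* of length $N$ is an $x\in\mathbb F[D]^n_{<N}$. Its coefficients $x_0,\dots,x_{N-1}\in\mathbb F^n$ are its *branches*, and its components $x^1,\dots,x^n$ are its *streams*. Its Hamming weight is $|x|$.

Two standard facts on sequences of vectors will be used, see e.g. [11].

- **(R1)** Suppose that each term is a fixed $\mathbb F$-linear combination of the $k$ preceding terms. Then the sequence is determined by $k$ and its first $2k$ terms.
- **(R2)** If the polynomial of this recurrence has constant term 1, the sequence extends to a two-sided periodic one. The polynomials annihilating the latter are the multiples of a minimal polynomial, whose degree $d$ is called the *complexity*. The sequence is determined by $d$ and any $2d$ consecutive terms. Any $d$ consecutive shifts of its streams span a space of dimension $d$.

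**Definition 1.** A *time invariant encoder* of memory $m$ is a $b\times n$ matrix $G$ over $\mathbb F[D]$ with entries of degree at most $m$. It is *non-catastrophic* if inputs of infinite weight give outputs of infinite weight. A frame $u\in\mathbb F[D]^b_{<K}$ is sent as the codeword $uG$ of length $K+m$. The average frame error probability of maximum likelihood decoding on a channel $W$ is $P_e(G,W,K)$.

**Definition 2.** In each use of a *symmetric channel*, a crossover probability in $[0,\frac12]$ is drawn independently from a fixed law and told to the receiver. The input bit is then flipped with that probability. The channel is *finite* if the law has finite support.

Every binary-input output-symmetric memoryless channel, including the Gaussian one, is equivalent to such a channel. We exclude the noiseless channel.

### B. Model, known results

Let $Y$ be the output for input 0, and let $\Lambda=W(Y|1)/W(Y|0)$. For $0<\rho\le1$ put $\lambda=\Lambda^{1/(1+\rho)}$. Gallager's function [12] is
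$$E_0(\rho)=\rho-\log \mathbb E(1+\lambda)^\rho .$$
Let $C$ be the capacity, $z=\mathbb E\sqrt\Lambda$, and let $R_0=1-\log(1+z)$ be the cutoff rate. For $R_0\le R<C$ let $\rho_R\in(0,1]$ solve $E_0(\rho)=\rho R$. Define
$$
E(R,W)=\begin{cases}E_0(\rho_R)=\rho_RR, & R_0\le R<C,\\[4pt]
\dfrac{R\log z}{\log(2^{\bar R}-1)}, & R<R_0.\end{cases}\tag{1}
$$
Time varying codes of memory $m$ achieve error probability $2^{-nmE(R,W)+o(m)}$ per branch [2]–[4]. The second line of (1) is the expurgated exponent, and it is at least the exponent $R_0$ of [3]. For $R\ge R_0$ no trellis code, time varying or not, has a larger exponent. This follows from the sphere packing bound for frames with $K$ proportional to $m$, see [2] and [13, Sec. 5.4].

## III. Improving the Result

**Theorem 1.** *There is an absolute constant $n_0$ with the following property. For all $n\ge n_0$ and $1\le b<n$ there are non-catastrophic time invariant encoders $G_m$ of memory $m$ such that every symmetric channel $W$ with $C>R$ satisfies*
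$$
\liminf_{m\to\infty}\ -\frac1{nm}\log\ \sup_{K\ge1}\frac{P_e(G_m,W,K)}{K}\ \ge\ E(R,W).
$$

For $R\ge R_0$ the converse quoted above gives equality.

For a word $x$, let $\lambda^x$ be the product of independent copies of $\lambda$, one for each symbol position, over the support of $x$. A finite symmetric channel together with $\rho\in(0,1]$ is called *critical* if $E_0(\rho)=\rho R$. The next lemma provides codes with the required properties.

**Lemma 1 (Packing lemma).** *Let $n\ge n_0$. There are constants $\alpha,A>0$ and, for all large $m$, a random encoder $G$, random sets $\mathcal D_N$ of words of length $N$, called detours, and an event $\mathcal G_m$ of probability at least $\frac12$ such that the following hold.*

1. *On $\mathcal G_m$ the encoder is non-catastrophic and has memory $m$. Every codeword is a sum of shifted detours with disjoint supports. If $N\ge Am$ and $x\in\mathcal D_N$, then $|x|\ge\alpha N$.*
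2. *For every critical $(W,\rho)$ and $\varepsilon>0$, the probability that $\mathcal G_m$ occurs and*
$$
M_N:=\mathbb E\Big(\sum_{x\in\mathcal D_N}\lambda^x\Big)^{\rho}\le 2^{-\rho bm+\varepsilon(N+m)}\tag{2}
$$
*fails for some $N$ tends to 0 as $m\to\infty$. The expectation in (2) is over the channel only.*

*Proof of Theorem 1.* Let $\mathcal W$ be the countable family of finite symmetric channels with rational weights, rational crossover probabilities in $(0,\frac12]$, and $R_0\le R<C$. Each is critical with $\rho=\rho_R$. The binary symmetric channel $W_*$ with $z=z_*:=2^{\bar R}-1$ is critical with $\rho=1$. By a diagonal argument we can fix encoders $G_m$ that satisfy part 1 of Lemma 1 and, for each of these channels, satisfy (2) with $\varepsilon=o(1)$.

By symmetry we may bound the error as if the zero word were sent. An error requires a nonzero codeword with $\lambda^x\ge1$, and then one of its detours has this property too. Hence
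$$
P_e(G_m,W,K)\le(K+m)\sum_Np_N,\qquad p_N=\Pr\{\exists x\in\mathcal D_N:\lambda^x\ge1\}.\tag{3}
$$

First let $W\in\mathcal W$. Clearly $p_N\le M_N$, but long detours need a better bound. There is an output $y_*$ with $w_*=W(y_*|0)>0$ whose value $\lambda_*$ exceeds 1. Replace each output by $y_*$ independently with probability $\eta$, and write $\tilde\lambda$ for the new values. Let $N\ge Am$. If $\lambda^x\ge1$ for some $x\in\mathcal D_N$, Jensen's inequality shows that the conditional mean of $(\tilde\lambda^x)^{\rho/2}$ is at least $\lambda_*^{\eta\rho\alpha N/2}$. Changing the measure by the Cauchy–Schwarz inequality, we get
$$
p_N\,\lambda_*^{\eta\rho\alpha N/2}\le\mathbb E\Big(\sum_{x\in\mathcal D_N}\tilde\lambda^x\Big)^{\rho/2}\le M_N^{1/2}\,(1+\eta^2/w_*)^{nN/2}.
$$
For small $\eta$ this gives $p_N\le M_N^{1/2}2^{-c_0N}$ with $c_0>0$. Use this bound when $N/m$ exceeds a large constant, and $p_N\le M_N$ otherwise. Then $\sum_Np_N\le2^{-\rho bm+o(m)}$, as required.

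Next let $W$ be any symmetric channel with $R_0\le R<C$. Round its crossover probabilities up to a fine grid in $(0,\frac12]$, and move a little mass to $\frac12$ to make the weights rational. This gives degraded channels $W'\in\mathcal W$ whose Gallager functions tend to that of $W$. For $0<\rho<\rho_R$, concavity gives $E_0(\rho)>\rho R$, so eventually $\rho_R(W')>\rho$. Degrading cannot decrease $P_e$, so the claim follows for $W$.

Finally let $R<R_0$, so that $z=z_*^{\rho_*}$ with $\rho_*>1$. For $W_*$ we have $M_N=\sum_{x\in\mathcal D_N}z_*^{|x|}$. With this $M_N$, the Bhattacharyya bound on $W$ gives $p_N\le\sum_x z^{|x|}\le M_N^{\rho_*}$. For $N\ge Am$ it also gives $p_N\le(z/z_*)^{\alpha N}M_N$. Thus $\sum_Np_N\le2^{-\rho_*bm+o(m)}$. ∎

We now collect the facts about a critical pair that both parts of the proof of Lemma 1 use. For any positive random variable $\Gamma$, Hölder's inequality gives
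$$
M_N\le(\mathbb E\Gamma^\rho)^{1-\rho}\Big(\sum_{x\in\mathcal D_N}\mathbb E[\Gamma^{\rho-1}\lambda^x]\Big)^{\rho}.\tag{4}
$$
Put $\pi=1/(1+\lambda)$ and $\delta=\min(\pi,1-\pi)$. Criticality says that $(2^{\bar R}\pi)^{-\rho}$ has mean 1, so it is the density of a law $Q$. Flipping the received bit inverts $\lambda$. It multiplies the probability of the output by $\lambda^{1+\rho}$, and hence its $Q$-probability by $\lambda$. So under $Q$, given $\delta$, the variable $\pi$ equals $\delta$ with probability $\delta$ and $1-\delta$ otherwise. Define
$$
\omega=\mathbb E_Q(1-\pi)=\mathbb E_Q\,2\delta(1-\delta),\qquad\theta=1-2\omega=\mathbb E_Q(1-2\delta)^2,
$$
$$
A_j(\gamma)=\mathbb E\big[\lambda^j(2^{\bar R}\pi)^{\gamma-\rho}\big]=2^{\gamma\bar R}\,\mathbb E_Q[\lambda^j\pi^\gamma],\qquad j=0,1.
$$
Then
$$
A_0(1)=2^{\bar R}(1-\omega)=2^{-R}(1+\theta),\qquad A_1(1)=2^{\bar R}\omega=2^{-R}(1-\theta).\tag{5}
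$$
Since $\mathbb E_Q\pi^\rho=2^{-\rho\bar R}$, Jensen's inequality gives $\mathbb E_Qh(\delta)=-\mathbb E_Q\log\pi\ge\bar R$ and $1-\omega\ge2^{-\bar R}$. Using $\mathbb E_Q\delta\le\omega\le\frac12$ and Pinsker's inequality, we obtain
$$
h(\omega)\ge\bar R,\qquad\omega\le\bar R,\qquad 0\le\theta\le(2\ln2)R.\tag{6}
$$

## IV. Proving the Lemma for Low Rates

In this section $R\le R_*$, where $R_*$ is a sufficiently small absolute constant. The entries of $G$ are independent and uniform of degree at most $m$.

An input $u$ of length $\ell$ is *unmerged* if $u_0\ne0$, $u_{\ell-1}\ne0$, and no $m$ consecutive branches vanish. For $N=\ell+m$, let $\mathcal D_N$ consist of the words $uG$ with such $u$. Every codeword splits into shifted detours with disjoint supports.

Apply (4) with $\Gamma=\prod(2^{\bar R}\pi_i)^{-1}$, the product being over the $nN$ symbols. By (5),
$$
M_N\le\Big(2^{-bN}\sum_{u\text{ unmerged}}\Theta(uG)\Big)^\rho,\qquad\Theta(x)=(1+\theta)^{nN-|x|}(1-\theta)^{|x|}.
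$$
So (2) follows once we show that
$$
\sum_{u\text{ unmerged}}\Theta(uG)\le2^{b\ell+o(N)}\tag{7}
$$
uniformly in $\ell$ as $m\to\infty$.

*Step 1: inputs with $\ell\le m/3$.* Expand $\Theta$ in characters. The mean of $\Theta(uG)$ over $G$ is the sum of $\theta^{|\xi|}$ over those words $\xi$ of length $N$ for which
$$\sum_iu^j_i\,\xi_{i+a}=0\qquad(1\le j\le b,\ 0\le a\le m).$$
Some linear combination of the streams of $u$ has both extreme coefficients equal to 1. By (R2), such a $\xi$ extends to a periodic sequence of some complexity $k<\ell$. Every $u^j$ annihilates it at $m+1\ge k$ consecutive shifts, so $u^j$ is a multiple of its minimal polynomial. Thus a given $\xi$ occurs for at most $2^{b(\ell-k)}$ inputs.

The first $2k$ branches $\xi'$ and the last $2k$ branches $\xi''$ are disjoint, and each determines $\xi$. Moreover $\theta^{|\xi|}\le\frac12(\theta^{2|\xi'|}+\theta^{2|\xi''|})$. So the sum of $\theta^{|\xi|}$ over complexity $k$ is at most $(1+\theta^2)^{2nk}$, which is at most $2^{bk/2}$ by (6). The left side of (7) therefore has mean at most $4\cdot2^{b\ell}$. By Markov's inequality, (7) holds for all $\ell\le m/3$ with probability tending to 1.

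For $\ell>m/3$ we divide the time axis $[0,N)$ into blocks. Let $m_1$ be the power of 2 in $(m/24,m/12]$. The *end blocks* are $[0,1),[1,2),[2,4),\dots,[m_1/2,m_1)$ and their mirror images. The rest is cut into intervals of lengths between $m_1$ and $2m_1$. There are $O(\log m+N/m)$ blocks. For a time interval $B$, let $S_B(x)$ be the number of zeros minus the number of ones of $x$ in $B$.

*Step 2: detours have no light part.* Let $\beta=4\sqrt R$. We claim that with probability at least $0.9$ every detour satisfies
$$
S_B\le\beta n(|B|+m)\ \text{ for all intervals }B,\qquad S_B\le\beta n|B|\ \text{ for all end blocks }B.\tag{8}
$$
Branch $i$ of $uG$ is a linear function of the row $(u_i,\dots,u_{i-m})$, and this row is nonzero for $0\le i<N$. If $k$ consecutive rows are linearly independent, their $nk$ output bits are independent and uniform. By Hoeffding's maximal inequality, the probability that an initial part of these bits has an excess of zeros above $\beta nk$ is at most $e^{-8bk}$.

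Starting from any time, take the longest run of $k\le m$ independent rows. If $k=m$, the run is determined by $2m$ input branches. If $k<m$, the next row depends on the run. Then the inputs involved obey a recurrence of order $k$, and the run is determined by $k$ coefficients and $k$ input branches. In both cases there are at most $2^{2bk}$ possible runs.

The rows of an end block of length $k$ are triangular, hence independent, and they are determined by $2k$ input branches. The union bound over the runs and the two kinds of end blocks is $3\sum_{k\ge1}(4e^{-8})^{bk}<0.1$. Any interval $B$ is covered by consecutive runs of total length at most $|B|+m$, which proves (8).

For $\beta\le\frac14$, (8) gives $|x|\ge nN/4$ on $\mathcal D_N$. It follows that $G$ is non-catastrophic. Indeed, truncating a catastrophic input would give finite inputs of unbounded weight with outputs of bounded weight.

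*Step 3: there are no sparse dual words.* Let $\eta=100R\beta=400R^{3/2}$. Call a word $\xi$ *sparse* if its density of ones is at most $\eta$ in every block. Its density is then at most $5\eta$ in every initial segment, every final segment, and every segment of length at least $m_1$. We claim that with probability at least $0.9$, for all $\ell>m/3$, no nonzero sparse word is orthogonal to all $uG$ with $u\in\mathbb F[D]^b_{<\ell}$.

Orthogonality means that each row of $G$, read as a vector of coefficients, is orthogonal to $w_i=(\xi_i,\dots,\xi_{i+m})$ for $0\le i<\ell$. If $k$ of the $w_i$ are independent, their conditions hold with probability $2^{-bk}$. Let $w_{i_0}$ be the first nonzero one. If $i_0>0$, only its last entry is nonzero, so it begins a triangular system. Hence one of the following cases occurs.

- The $k=m_1$ vectors starting from $w_{i_0}$ are independent. They are determined by a segment of $m+m_1\le25k$ branches.
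- We have $i_0>0$ and $k=\ell-i_0<m_1$. The last $k$ vectors are independent and are determined by the last $k$ branches.
- We have $i_0=0$, the first $k<m_1$ vectors are independent, and $w_k$ depends on them. By (R1) they are determined by the first $2k$ branches.

In each case $k$ independent vectors are determined by a nonzero word of at most $25k$ branches and density at most $5\eta$. Such a word exists only if $125\eta nk\ge1$. For small $R$ we have $25h(5\eta)\le R/2$, so there are at most $2^{bk/2}$ such words in each case. The failure probability is therefore at most
$$3\sum_{k:\ bk\ge R/(125\eta)}2^{-bk/2}.$$
This is below $0.1$ if $R_*$ is small. Let $\mathcal G_m$ be the event that the claims of Steps 2 and 3 both hold.

*Step 4: inputs with $\ell>m/3$.* We use a polynomial majorant, as in estimates of weight distributions from the dual distance [14]. Let $\tanh\tau=\theta$, so that $\tau\le2R$ and $\Theta=(\cosh\tau)^{-nN}\prod_Be^{\tau S_B}$. For each block put
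$$
P_B=\sum_{k\text{ even},\ k\le\eta n|B|}\frac{(\tau S_B)^k}{k!},\qquad\text{so that}\quad1\le P_B\le\cosh(\tau S_B).
$$
On a detour, (8) gives $\tau S_B\le\eta n|B|/2$. When $S_B\ge0$, the mean index of the terms in the series of $\cosh(\tau S_B)$ is at most $\tau S_B$. By Markov's inequality, $P_B$ then contains at least half of that series. Hence $e^{\tau S_B}\le4P_B$, and this is trivial when $S_B<0$.

The character expansion of $\prod_BP_B$ involves sparse words only. By Step 3, its average over all $uG$ with $u\in\mathbb F[D]^b_{<\ell}$ equals its average over all words. The latter is at most $(\cosh\tau)^{nN}$. So the left side of (7) is at most $2^{b\ell}4^{O(\log m+N/m)}$. This proves Lemma 1 for $R\le R_*$. ∎

## V. Proving the Lemma for the Other Rates

Now let $R>R_*$ and $\kappa=(\ln n)^{-4}$. We take $n$ large. In particular, $\kappa\le R_*$ and $n\kappa^6\ge48^2$.

Here the parity check matrix is selected at random. Let $H$ be an $r\times n$ matrix with independent uniform entries of degree at most $\mu$, and put $\nu=r\mu$. Let $\mathcal D_N$ be the set of words with $Hx=0$, $x_0\ne0$, $x_{N-1}\ne0$, and no $\mu$ consecutive zero branches. Every solution of $Hx=0$ splits into shifted detours with disjoint supports. The encoder and the relation between $\mu$ and $m$ are given in Subsection D.

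Let $L=\lfloor\sqrt\mu\rfloor$, and let $t$ be the least multiple of $L$ with $t\ge\mu/\kappa$. We write $X\lesssim X'$ for $X\le2^{o(\mu)}X'$, uniformly in all lengths that are $O(\mu)$.

### A. A bounded weight function

For $L$ channel uses and $v\in\mathbb F^L$ define
$$
\Gamma_0=\max\Big\{1,\ \prod_{i=1}^L(2^{\bar R}\pi_i)^{-1}\Big\},\qquad f(v)=\mathbb E[\Gamma_0^{\rho-1}\lambda^v].
$$

**Lemma 2.** *If $n$ exceeds an absolute constant, every critical pair satisfies $0\le f\le1$ and*
$$
\sum_vf(v)\le2^{\bar RL},\qquad\sum_vf(v)^2\le2^{\bar R(1-\kappa)L},\qquad\sum_v\sqrt{f(v)}\le2^{2\sqrt{\bar R}L}.\tag{9}
$$

*Proof.* For $\rho\le\gamma\le1$ we have $\Gamma_0^{\rho-1}\le\prod_i(2^{\bar R}\pi_i)^{\gamma-\rho}$. Therefore
$$f(v)\le A_0(\gamma)^{L-|v|}A_1(\gamma)^{|v|}.\tag{10}$$
The function $A_1$ is log-convex, with $A_1(0)=\mathbb E_Q\lambda\le1$ and $A_1(1)\le2^{-R}$. So $A_1(\gamma)\le2^{-R\gamma}\le1-R_*\gamma/2$. Since $A_0(\rho)=1$, the choice $\gamma=\rho$ gives $f\le1$. The choice $\gamma=1$, with (5) and $\omega\le\bar R$, gives the first and third bounds in (9).

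Let $c_1,c_2$ denote absolute constants. From $h(\omega)\ge\bar R\ge1/n$ we get $\omega\ge\bar R/(c_1\ln n)\ge n^{-2}$. On $[0,1]$ we have $\mathbb E_Q\pi^\gamma\ge\frac12$, and hence
$$
(\ln A_0)''\le2\,\mathbb E_Q\ln^2\pi\le2\,\mathbb E_Q[\delta\ln^2\delta+\delta]\le c_2\,\omega\ln^2n .
$$
The last step follows by splitting the expectation at $\delta=n^{-3}$. As $\ln A_0$ vanishes at 0 and at $\rho$, we get $\ln A_0(\gamma)\le c_2\gamma(\gamma-\rho)\omega\ln^2n$ for $\gamma\ge\rho$.

Take $\gamma=\max\{\rho,\ R_*/(8c_2\ln^2n)\}$. Then $A_0(\gamma)\le1+R_*\gamma\omega/4$. Multiplying (10) for this $\gamma$ by (10) for $\gamma=1$ yields
$$
\sum_vf(v)^2\le2^{\bar RL}\big[(1-\omega)A_0(\gamma)+\omega A_1(\gamma)\big]^L\le2^{\bar RL}(1-R_*\gamma\omega/4)^L.
$$
Here $\gamma\omega$ is at least an absolute positive constant times $\bar R/\ln^3n$, which proves the second bound. ∎

For a stream of length $N$, let $F$ be the product of $f$ over its first $\lfloor N/L\rfloor$ blocks of length $L$. For a word, let $F$ be the product over its streams. We call $F$ the *mass*.

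### B. Short detours and the ends of long detours

A *state* is a vector $\sigma\in\mathbb F[D]^r_{<\mu}$. Let $\phi(\sigma)$ be the total mass of the words $x$ of length $t$ with $x_0\ne0$ and $Hx=D^t\sigma$.

**Lemma 3.** *With probability tending to 1,*
$$
\sum_{x\in\mathcal D_N}F(x)\lesssim2^{-\nu}\quad(N\le2t),\qquad\sum_\sigma\phi(\sigma)^2\lesssim2^{-\nu}.
$$

*Proof.* We consider three kinds of objects. Each is represented by a vector $\zeta=(\zeta^1,\dots,\zeta^n)$ over an $\mathbb F[D]$-module.

- **(a)** A word $x$ of length $N\le2t$ with $x_0,x_{N-1}\ne0$. Here $\zeta=x$ over $\mathbb F[D]$.
- **(b)** A pair $x\ne x'$ of words of length $t$ with $x_0,x'_0\ne0$. Here $\zeta=(x\bmod D^t,\ x+x')$ over $\mathbb F[D]/(D^t)\oplus\mathbb F[D]$. Its mass is $F(x)F(x')$, and each of its streams has $N=2t$ coordinates.
- **(c)** A word $x$ of length $t$ with $x_0\ne0$. Here $\zeta=x\bmod D^t$.

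Call an object *present* if $H\zeta=0$. We must bound the total mass of the present objects of kinds (a) and (b), and their total squared mass for kind (c). Bounds on means over $H$ suffice, by Markov's inequality.

Let $S_i(\zeta)$ be the $\mathbb F$-span of the $D^l\zeta^j$ with $0\le l\le i$. Then
$$\Pr\{H\zeta=0\}=2^{-r\dim S_\mu(\zeta)}.$$
The increments $J_i=\dim S_i-\dim S_{i-1}$ are nonincreasing, because $D$ maps $S_i/S_{i-1}$ onto $S_{i+1}/S_i$. Put $J=J_\mu(\zeta)$.

Since $f\le1$, factors of $F$ may be dropped. For a union $I$ of boundedly many intervals of coordinates, let $F_I$ keep the blocks inside $I$. By (9), summing $F_I$, $F_I^2$ or $\sqrt{F_I}$ over the values of one stream on $I$ gives, respectively,
$$
\lesssim2^{\bar R|I|},\qquad\lesssim2^{\bar R(1-\kappa)|I|},\qquad\lesssim2^{2\sqrt{\bar R}|I|}.\tag{11}
$$

*Step 1: individual masses.* Let $k\le\mu$. A word of length $k$ with $x_0\ne0$ satisfies $Hx\equiv0\pmod{D^k}$ with probability $2^{-rk}$. So the total squared mass of the words that do has mean $\lesssim2^{-\kappa rk}$. With probability tending to 1, every present object therefore satisfies
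$$
\text{mass}\lesssim2^{-\kappa\nu/2}\ \text{ for kind (c)},\qquad\text{mass}\lesssim2^{-\kappa^2rN/6}\ \text{ for kinds (a), (b)}.\tag{12}
$$
The second bound uses $\min(N,\mu)\ge\kappa N/3$.

*Step 2: counting by rank.* This step is modelled on shift register synthesis [11]. Let $a=\lfloor\kappa\mu/8\rfloor$. Put $\hat x=x$ for a single word and $\hat x=x+D^{t+a}x'$ for a pair. We show that the objects of any one kind and length with $\dim S_a(\hat x)=k$ have total mass
$$\lesssim2^{rk+\kappa\nu/4}.\tag{13}$$
Write $j_0=J_a(\hat x)$. As the increments are nonincreasing, $j_0\le(3t+a)/(a+1)\le26/\kappa^2$ for large $\mu$.

Form the matrix with rows $(\hat x_i,\hat x_{i-1},\dots,\hat x_{i-a})$, $i\ge0$. Its column space is $S_a(\hat x)$. Let $P$ be the set of those $k$ times whose row is independent of the earlier rows. Equivalently, $P$ is the set of lowest exponents of the nonzero members of $S_a(\hat x)$. The corresponding set for $S_{a+1}(\hat x)$ contains $P\cup(P+1)$. So $P$ consists of at most $j_0$ intervals.

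Let $\mathcal K$ be the space of those $v\in\mathbb F^n$ for which $(v,0,\dots,0)$ is in the row space. Deleting the first $n$ columns lowers the rank by $j_0$, so $\dim\mathcal K=j_0$. Choose a set $B$ of $j_0$ streams on which no nonzero member of $\mathcal K$ vanishes.

We claim that $\hat x$ is determined by $P$, $B$, its branches at times in $P$, and its streams in $B$. Suppose that two candidates agree before time $i\notin P$. Both of their rows at time $i$ lie in the span of the common earlier rows. So the difference of their $i$th branches lies in $\mathcal K$. It vanishes on $B$, and hence it is zero.

There are polynomially many choices of $P$ and $B$. By (11), the total mass is $\lesssim2^{rk+2t\bar Rj_0}$. Finally $2t\bar Rj_0\le78\bar R\mu/\kappa^3\le\kappa\nu/4$, which proves (13).

The space $S_a(\zeta)$ is an image of $S_a(\hat x)$ under a linear map whose kernel has dimension at most $a$. Hence
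$$\dim S_\mu(\zeta)\ge k-a+J(\mu-a).$$
Together with (13), this bounds the mean total mass of the present objects by
$$
\lesssim2^{-\nu}\ \text{ for those with }J\ge2,\qquad\lesssim2^{-\nu+\kappa\nu/2}\ \text{ for those with }J\ge1.\tag{14}
$$

*Step 3: kind (c).* For $J\ge1$, (12) and (14) bound the total squared mass by $\lesssim2^{-\nu}$. If $J=0$, then $S_\mu(\zeta)$ is an ideal containing a unit, so it has dimension $t$. The total squared mass of these present objects has mean at most $2^{r(1-\kappa)t-rt}\le2^{-\nu}$.

For kinds (a) and (b) we always have $J\ge1$. By (14), only $J=1$ remains.

*Step 4: the structure for $J=1$.* We use an elementary linear analogue of Vosper's theorem, cf. [15]. The space $U=S_{\mu-1}(\zeta)$ satisfies $\dim(U+DU)=\dim U+1$. Let $U_0$ be its largest $D$-invariant subspace. Then $U=U_0\oplus\mathbb F[D]_{<k}\,y$ for some $y$, where $k=\dim U-\dim U_0$.

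To see this, factor out $U_0$ and use induction on $k$. The case $k=1$ is clear. If $k>1$, the space $U'=\{v\in U:Dv\in U\}$ has dimension $k-1$ and is not invariant. So $U'+DU'=U$, and the induction hypothesis applies to $U'$.

Now $D^ky\notin U$, whereas $D^l\zeta^j\in U$ for $l<\mu$. Therefore, with $e=k-\mu+1\ge1$, all streams lie in
$$
V=U_0\oplus\mathbb F[D]_{<e}\,y,\qquad\text{and}\qquad\dim S_\mu(\zeta)=\Delta+\mu,\quad\Delta:=\dim V.
$$
We need two properties of $V$.

- **(i)** It has information sets $I,I'$, each a union of at most three intervals, with $|I\setminus I'|=\min(\Delta,N-\Delta)$.
- **(ii)** One suitably chosen stream of the object determines $V$ up to $2^{o(\mu)}$ possibilities.

Property (ii) rests on the divisor bound, whose integer version plays a similar role in [16]. A nonzero polynomial of degree at most $N$ has at most $(N+1)^{2\sqrt N}2^{2N/\log N}=2^{o(N)}$ divisors. This is seen by separating the irreducible factors at degree $\frac12\log N$.

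For kind (a), $V=p\,\mathbb F[D]_{<e}$ with $p(0)=1$ and $\deg p=N-e$. Take $I=[0,e)$ and $I'=[N-e,N)$. Any nonzero stream is a multiple of $p$, which gives (ii).

For kind (b), $U_0=(D^s)/(D^t)\oplus0$ for some $0\le s\le t$. Also $y=(w,p)$ with $p\ne0$ and $\deg p+e\le t$. In the original coordinates, $V$ consists of the pairs $(v,v')$ such that
$$
v+v'=pq,\qquad v\equiv wq,\quad v'\equiv(w+p)q\pmod{D^s}
$$
for some $q\in\mathbb F[D]_{<e}$. If $s>0$, the conditions $x_0,x'_0\ne0$ force $w$ and $w+p$ to have constant term 1, and they force some stream to have $q(0)=1$. If $s=0$, choose any stream with $q\ne0$. The chosen stream determines $p$ and $q$ up to the divisor bound, and then it determines $w\bmod D^s$. This gives (ii).

If $s\ge e$, let $I$ consist of the positions $[0,e)\cup[s,t)$ of $v$. If $s<e$, let $I$ consist of all positions of $v$ and the positions $[o+s,o+e)$ of $v'$, where $o$ is the lowest exponent of $p$. In both cases the $\Delta$ positions of $I$ determine $q$, and then the pair. Define $I'$ by exchanging $v$ and $v'$. This gives (i).

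*Step 5: counting for $J=1$.* On one stream the mass is at most $\frac12F_{I\cap I'}(F_{I\setminus I'}^2+F_{I'\setminus I}^2)$. By (i) and (11), the members of $V$ have total mass
$$\lesssim2^{\bar R[\Delta-\kappa\min(\Delta,N-\Delta)]}.$$
Sum first over the stream in (ii), then over $V$, and then over the other $n-1$ streams. Each object is present with probability $2^{-r\Delta-\nu}$. So for given $\Delta$ the mean total mass of the present objects is
$$
\lesssim2^{-\nu+\bar R[(N-\Delta)-(n-1)\kappa\min(\Delta,N-\Delta)]}.
$$
This is at most $2^{-\nu}$ if $(n-1)\kappa\Delta\ge N$.

If $(n-1)\kappa\Delta<N$, sum the square roots of the masses in the same order. By (11), their total over the present objects has mean
$$\lesssim2^{-\nu+2\sqrt{\bar R}(N+(n-1)\Delta)}\le2^{-\nu+4\sqrt{\bar R}N/\kappa}.$$
By (12), the other square root factor is $\lesssim2^{-\kappa^2rN/12}$. The product is $\lesssim2^{-\nu}$, because $r/\sqrt{\bar R}\ge\sqrt n\ge48/\kappa^3$. ∎

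### C. The middle of long detours

**Lemma 4.** *Let $\mathcal C$ be a binary linear block code and $\Gamma_{\mathcal C}=\sum_{x\in\mathcal C}\lambda^x$. Every coset $v+\mathcal C$ satisfies*
$$\sum_{x\in v+\mathcal C}\mathbb E[\Gamma_{\mathcal C}^{\rho-1}\lambda^x]\le\mathbb E\,\Gamma_{\mathcal C}^\rho .$$

*Proof.* Put $a_v(y)=\sum_{x\in v+\mathcal C}W(y|x)^{1/(1+\rho)}$. The left side is
$$\sum_{y:\,a_0(y)>0}W(y|0)^{1/(1+\rho)}a_0(y)^{\rho-1}a_v(y).$$
Flipping the received bits on the support of a codeword leaves $a_0$ and $a_v$ unchanged. Averaging over these flips turns the sum into $|\mathcal C|^{-1}\sum_ya_0^\rho a_v$. The function $a_v$ is a rearrangement of $a_0$, so by Hölder's inequality the sum is largest for $v=0$. In that case it equals the right side. ∎

Define two codes consisting of words of length $L$:
$$\mathcal C^+=\{x:Hx\equiv0\bmod D^L\},\qquad\mathcal C^-=\{x:\deg Hx<\mu\}.$$
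On a block of $L$ branches, let $\Gamma_{0,j}$ be the variable $\Gamma_0$ of stream $j$, and put
$$
\Gamma_1=\max\Big\{\prod_{j=1}^n\Gamma_{0,j},\ \Gamma_{\mathcal C^+},\ \Gamma_{\mathcal C^-}\Big\},\qquad Z=\mathbb E\Gamma_1^\rho,\qquad g(x)=\mathbb E[\Gamma_1^{\rho-1}\lambda^x].
$$
Since $\rho\le1$, we have $g\le F$. By Lemma 4, the sum of $g$ over any coset of $\mathcal C^+$ or $\mathcal C^-$ is at most $Z$.

A word whose first nonzero branch is at time $L-k$ lies in $\mathcal C^+$ with probability $2^{-rk}$. By subadditivity and concavity of the $\rho$th power, the mean of $\mathbb E\Gamma_{\mathcal C^+}^\rho$ over $H$ is at most
$$1+\sum_{k=1}^L2^{-\rho rk}\big(\mathbb E(1+\lambda)^\rho\big)^{nk}=L+1.$$
The same holds for $\mathcal C^-$ by time reversal, and $\mathbb E\Gamma_0^\rho\le2$. Thus $1\le Z\le\mu$ with probability tending to 1.

Let $T(\sigma,\sigma')$ be the sum of $g(x)$ over the blocks $x$ with $\sigma+Hx=D^L\sigma'$. A row of $T$ involves one coset of $\mathcal C^+$, and a column involves one coset of $\mathcal C^-$. All row and column sums are therefore at most $Z$. By Schur's test, the Euclidean operator norm of $T$ is at most $Z$.

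Cut $[0,N)$ into blocks of length $L$ and at most one shorter block. Place the shorter block last if $N\le2t$, and directly after the first $t$ branches otherwise. Apply (4), taking for $\Gamma$ the product of the variables $\Gamma_1$ of the full blocks. Since $\mathbb E\lambda\le1$,
$$
M_N\le Z^{N/L}\,\Sigma_N^{\rho},\qquad\Sigma_N=\sum_{x\in\mathcal D_N}\ \prod_{\text{full blocks}}g .
$$
For $N\le2t$, Lemma 3 gives $\Sigma_N\lesssim2^{-\nu}$.

For $N>2t$, the first $t$ branches contribute at most the vector $\phi$. The last $t$ branches contribute at most its time reversed analogue $\phi'$, whose norm has the same distribution. The transfer matrix of the shorter block has row and column sums at most $2^{nL}$. Hence
$$
\Sigma_N\le\|\phi\|_2\,\|\phi'\|_2\,2^{nL}Z^{N/L}\le2^{-\nu+o(\mu)}Z^{N/L}.
$$
Passing from an $\ell^2$ estimate for short paths to all lengths is familiar from random walks, see e.g. [17]. As $(\log Z)/L\to0$, we conclude that with probability tending to 1,
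$$
M_N\le2^{-\rho\nu+o(1)(N+\mu)}\qquad\text{for all }N.\tag{15}
$$

### D. Weight and memory

**Lemma 5.** *There is $\alpha>0$, depending only on $b$ and $n$, such that for large $\mu$, with probability at least $\frac34$, every detour with $N\ge4\mu$ has weight at least $\alpha N$.*

*Proof.* It suffices to exclude segments $x_0,\dots,x_{4\mu-1}$ of detours with weight at most $8\alpha\mu$. Such a segment satisfies $(Hx)_i=0$ for $\mu\le i<4\mu$. Let $k$ be the rank of these conditions on one row of $H$. The probability that some light segment with $k\ge\mu$ satisfies them is at most $2^{4n\mu h(2\alpha/n)-r\mu}$. This tends to 0 if $\alpha$ is small.

Suppose that $k<\mu$. For $0\le l\le4\mu$ define
$$\mathcal Q_l=\Big\{q\in\mathbb F[D]_{<l}:\ \sum_jq_jx_{i+j}=0\ \text{ for }0\le i\le4\mu-l\Big\}.$$
Then $\dim\mathcal Q_{3\mu}=3\mu-k$. Moreover $\mathcal Q_l+D\mathcal Q_l\subseteq\mathcal Q_{l+1}$ and $\mathcal Q_l\cap D\mathcal Q_l=D\mathcal Q_{l-1}$, so $\dim\mathcal Q_l$ is convex in $l$. An increment of at least 2 at some $l\le3\mu$ would give $\dim\mathcal Q_{4\mu}\ge5\mu-k>4\mu$, which is impossible. Hence $\dim\mathcal Q_\mu\ge\mu-k>0$.

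Take a nonzero member of $\mathcal Q_\mu$ and remove its power of $D$. By (R2), $x$ agrees on $[\mu,3\mu]$ with a periodic sequence $x^*$ of some complexity $d<\mu$. A detour has no $\mu$ consecutive zero branches, so $d\ge1$. The sequence $Hx^*$ vanishes at $\mu+1$ consecutive times, hence identically. For a given $x^*$ this has probability $2^{-rd}$, again by (R2).

By averaging, some $2d$ consecutive branches of $x^*$ have weight at most $16\alpha d$. They are not all zero, and they determine $x^*$ up to a shift. So the case $k<\mu$ has probability at most
$$\sum_{d\ge1/(16\alpha)}2^{2nd\,h(8\alpha/n)-rd},$$
which tends to 0 with $\alpha$. ∎

It remains to find the encoder. With probability tending to 1, $H$ has rank $r$. By the theory of minimal bases [18], its polynomial kernel is then generated by a non-catastrophic $b\times n$ encoder $G$ whose row degrees sum to at most the largest degree of an $r\times r$ minor of $H$. So they sum to at most $\nu$.

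We show that these degrees are nearly equal. Suppose that a shortest nonzero codeword has length $N\le\nu/b$. Then $N\le2t$, and it is an object of kind (a) with coprime streams.

- If $J=1$, Step 4 of the proof of Lemma 3 gives $p=1$ and $\Delta=N$. The mean number of such codewords is at most $2^{nN-rN-\nu}=2^{bN-\nu}$.
- If $J\ge2$, note that (14) used only $f\le1$ and $\sum_vf(v)\le2^{\bar RL}$. Applied to the constant function $f=2^{-RL}$, it bounds the mean number of such codewords by $\lesssim2^{bN-\nu}$.

With probability tending to 1, every row degree is therefore at least $\nu/b-o(\mu)$. Consequently every row degree is at most some deterministic $m(\mu)=\nu/b+o(\mu)$.

Given $m$, take the largest $\mu$ with $m(\mu)\le m$, so that $\nu=bm+o(m)$. Let $\mathcal G_m$ be the event that $H$ has rank $r$, that this degree bound holds, and that the conclusion of Lemma 5 holds. It does not depend on the channel, and it gives part 1 of Lemma 1. Part 2 is (15). This completes the proofs of Lemma 1 and Theorem 1. ∎

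## VI. Generalizations

### A. Extending the result for short branches

Let $n<n_0$ and $p=\lceil n_0/n\rceil$. Take a time invariant encoder with $pb$ inputs, $pn$ outputs and memory $m$. After a delay of $p-1$ branches, it is an encoder with $b$ inputs, $n$ outputs, period $p$ and memory at most $p(m+2)$. So for every pair $(b,n)$, the exponent (1) is attained on all symmetric channels with $C>R$ by encoders whose period is at most the absolute constant $n_0$.

### B. Extending the result for other binary-input channels

Let $W$ be any binary-input discrete memoryless channel, for example the Z-channel of [9]. Add to the codeword a uniform random sequence known to the receiver. The resulting channel is symmetric, and its Gallager function is that of $W$ with uniform input. Hence, for $n\ge n_0$ and each frame length, some coset of the code of Theorem 1 attains the exponent (1) computed for uniform input. The added sequence does not depend on the message, but it does vary with time.

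## VII. Outlook

On binary-input symmetric channels, time variation is not needed to attain (1) with linear codes, apart from finitely many pairs $(b,n)$ that are left undecided. These include $(1,2)$, although rate $\frac12$ is covered through the pairs $(b,2b)$ with $2b\ge n_0$.

Lemmas 4 and 5 and the bound on the transfer matrix hold for every $(b,n)$. What is missing for small $n$ is a counterpart of the counting in Lemma 3, which concerns only words of length $O(m)$. It would also be of interest to remove the added sequence in Section VI-B.
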